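\documentclass[onecolumn,aps,pre,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Deep Linear Neural Networks without Saddle Points:\\
Kernel Renormalization from a Cycle of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep linear neural networks are among the few deep architectures whose
equilibrium properties can be computed when the number of training examples is
comparable to the width. Li and Sompolinsky found that in this regime the hidden
layers renormalize the input kernel by a factor that obeys one algebraic
equation. We give a short proof of this result. One integration by parts and the
Cauchy--Schwarz inequality arrange certain ratios of Gibbs averages in a closed
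cycle of inequalities, which forces every ratio to lie near the root of the
equation. The argument uses no saddle point, special function or concentration
estimate. It treats wide and narrow networks and any number of outputs at once.
It also holds at finite size: with $L$ hidden layers of width $N$, $m$ outputs
and prior variance $\sigma^2$, the factor contributed by each layer is within
$L(m+1)\sigma^2/N$ of its predicted value, uniformly in the training data. We
deduce the effective Hamiltonians, the layerwise equations, the finite
temperature theory and the mean hidden-layer kernels.
\end{abstract}

\maketitle

\section{Introduction}

How depth and width shape what a neural network learns is a basic question for
the statistical mechanics of learning. At infinite width and with a fixed
training set, a Bayesian network reduces to Gaussian process (GP) regression
with a fixed kernel \cite{Neal,Lee}. The problem is harder when the number of
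examples $P$ is comparable to the width $N$. Li and Sompolinsky \cite{LS}
treated this regime for deep linear neural networks (DLNNs) by integrating out
one layer at a time, a method they named the Back-Propagating Kernel
Renormalization (BPKR). They found that $L$ hidden layers multiply the input
kernel by $u_0^L$, where $u_0$ solves a self-consistent equation. Their
calculation uses Fourier representations of delta functions and a saddle point
for each layer, with separate derivations for narrow networks ($P>N$) and for
multiple outputs.

Two other routes have since been found. For one output, Hanin and Zlokapa
\cite{HZ} express the zero-temperature posterior through Meijer $G$-functions
and obtain the limit rigorously from their asymptotics. The shorter route is due
to Zavatone-Veth and Pehlevan \cite{ZP}. They integrate out the \emph{first}
layer, which exhibits the network as a scale mixture of GPs, and recover the
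self-consistent equation for one hidden layer by a saddle point. Bassetti
\emph{et al.} \cite{Bassetti} describe the mixture at any depth by $L$ Wishart
matrices and relate it to the BPKR; see \cite{EWA} for a recent account and an
approximate extension to nonlinear units. To prove the limit along this route,
one still has to apply Laplace's method to an integral over $L$ matrices. This
means locating the global minimum of the action, showing that the $L$ order
parameters agree there, and controlling the tails well enough to pass to
moments.

In this work we keep the first step of \cite{ZP} and dispense with the
asymptotic analysis. Integration by parts gives an exact relation between Gibbs
averages in three consecutive layers. The Cauchy--Schwarz inequality turns these
relations into
\[
d_0\le d_L\le d_{L-1}+\epsilon\le\dots\le d_0+L\epsilon ,
\]
where the $d_l$ are ratios of averages and $\epsilon=O(1/N)$. The chain ends
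where it began, so the $d_l$ are nearly equal, and their equality is the
self-consistent equation. The $d_l$ are numbers even when the order parameter is
a matrix, and the sign of $N-P$ plays no role.

In Section~\ref{sec:main} we state and prove the zero-temperature theorem; the
central argument is Section~\ref{sec:cycle}. In Section~\ref{sec:ext} we extend
it to finite temperature and to the hidden representations.
Section~\ref{sec:disc} discusses the origins and limits of the method.
Appendix~\ref{app:zero} checks integrability and the limit $T\to0$, and the
other appendices prove the extensions.

\section{Kernel Renormalization for DLNNs}\label{sec:main}

\subsection{The Gibbs distribution of the weights}

We follow the setting of \cite{LS}. The network has input dimension $N_0$,
hidden widths $N_1=\dots=N_L=N$, and $m\le N$ outputs:
\begin{equation}
x_0=x,\qquad x_l=\frac{W_lx_{l-1}}{\sqrt{N_{l-1}}}\quad(1\le l\le L+1),
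\qquad f(x)=x_{L+1}\in\mathbb R^m .
\end{equation}
The training inputs are $x^1,\dots,x^P$, their labels $y^\mu$ are the rows of
the $P\times m$ matrix $Y$, and the load is $\alpha=P/N$. Under the \emph{prior}
all weights are independent $\mathcal N(0,\sigma^2)$ variables. The Gibbs
distribution, with averages $\av{\cdot}$, is the prior reweighted by
\[
(2\pi T)^{-mP/2}\exp\Big[-\frac1{2T}\sum_{\mu}|f(x^\mu)-y^\mu|^2\Big].
\]
The prior mean of this factor is the partition function $Z$. Zero temperature
means the limit $T\to0$ of the Gibbs distribution at fixed sizes.

\textbf{Kernels and readouts:} Let $X_l$ be the $N_l\times P$ matrix of
activations of layer $l$ on the training set. The kernel and the mean squared
readout of this layer are
\begin{equation}
K_l=\frac{\sigma^2}{N_l}X_l^\top X_l,\qquad \cR_l=\frac1PY^\top K_l^{+}Y ,
\end{equation}
where $K_l^+$ is the pseudo-inverse. We also write
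$K_0(x,x')=\sigma^2x^\top x'/N_0$, $k_0(x)=(K_0(x^\mu,x))_{\mu\le P}$ and
$z_+=\max(z,0)$. The operator norm is $\|\cdot\|$.

\textbf{Assumptions on the data:} At zero temperature we assume, as in
\cite{LS}, that $K_0$ is invertible. We also take $Y$ to have rank $m$, which
for one output means $Y\ne0$; linearly dependent targets are treated in
Appendix~\ref{app:zero}. The prior is invariant under rotations of the output
space, so we may suppose that $\cR_0=\diag(r_1,\dots,r_m)$ with all $r_k>0$.

\subsection{The renormalized kernel}

Define $\cU_0=\diag(u_1,\dots,u_m)$, where $u_k>0$ solves the self-consistent
equation
\begin{equation}\label{eq:sc}
1-\sigma^{-2}u_k=\alpha\,(1-u_k^{-L}r_k).
\end{equation}
With $a=\sigma^2(1-\alpha)$ and $b_k=\sigma^2\alpha r_k$, it reads
$u_k=a+b_k/u_k^L$. The left side increases to infinity and the right side
decreases from infinity, so there is exactly one positive root. It is the
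stationary point in $u_k$ of the effective Hamiltonian
\begin{equation}\label{eq:H0}
H_0=\frac m2\log\det K_0+\sum_{k=1}^m\Big[\frac{Pr_k}{2u_k^L}
+\frac{L(P-N)}2\log u_k+\frac{LN}{2\sigma^2}u_k\Big].
\end{equation}

\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Theorem.} Let $T=0$ and $\epsilon=(m+1)\sigma^2/N$. For all
$N,P,L\ge1$, $\sigma>0$ and data as above, there are positive diagonal matrices
$D_1,\dots,D_L$ with
\begin{equation}\label{eq:bound}
\|D_l-\cU_0\|\le L\epsilon
\end{equation}
such that the following hold.

\smallskip
(i) \emph{Predictor statistics.} For every input $x$,
\begin{align*}
\av{f(x)}&=Y^\top K_0^{-1}k_0(x),\\
\av{\delta f(x)\,\delta f(x)^\top}
&=D_1\cdots D_L\,\big[K_0(x,x)-k_0(x)^\top K_0^{-1}k_0(x)\big].
\end{align*}

(ii) \emph{Free energy.} With a constant $C$ that depends only on
$N,P,L,m,\sigma$,
\[
|-\log Z-H_0-C|\le\tfrac12L(m+1)\textstyle\sum_k|\log r_k| .
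\]

(iii) \emph{Mean squared readouts.} For $1\le l\le L$,
\[
\sigma^2\alpha\,\av{\cR_l}=(D_l-a_+I)\,D_{l+1}\cdots D_L .
\]

(iv) \emph{Partial integration.} Let $1\le l<L$ and $p=\min(N,P)$. For almost
every $W'=(W_1,\dots,W_l)$, the statements above hold conditionally on $W'$ for
the network above layer $l$. Its depth is $L-l$ and its input kernel is the
restriction of $K_l$ to its range. The number $P$ is replaced by $p$, also in
the definitions of $\alpha$ and of the readouts.
\end{minipage}}\medskip

\textbf{Thermodynamic limit:} Let $N,P\to\infty$ with $L,m,\sigma$ fixed, with
$\alpha$ tending to any finite limit, and with the $r_k$ tending to positive
finite limits. Then $D_1\cdots D_L=\cU_0^L+O(1/N)$, so (i) and
Eq.~\eqref{eq:sc} give the main result of \cite{LS}, for one or several outputs.
The error in (ii) is $O(1)$, whereas $H_0$ is extensive. Substituting
Eq.~\eqref{eq:sc} into (iii) gives
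\begin{equation}\label{eq:R}
\av{\cR_l}=\cU_0^{-l}\cR_0-(1-1/\alpha)_+\,\cU_0^{L-l}+O(1/P).
\end{equation}
This is the interpretation of the order parameter given in \cite{LS}, with two
corrections for $\alpha>1$. In the arXiv text the last term lacks the factor
$\cU_0^{L-l}$, which matters only for $l<L$, and it has the opposite sign in the
summary boxes.

\subsection{Predictor statistics from a cycle of inequalities}\label{sec:cycle}

Write $f(x)=B_lx_l/\sqrt N$, so that $B_l$ is the effective readout of layer
$l$:
\[
B_{L+1}=\sqrt N\,I_m,\qquad B_l=\frac{B_{l+1}W_{l+1}}{\sqrt N},\qquad
S_l=\frac{B_lB_l^\top}{N}.
\]
The $m\times m$ matrices $S_l$ are almost surely positive definite, and
$S_{L+1}=I$. Under the prior, given $B_{l+1},\dots,B_{L+1}$, the $N$ columns of
$B_l$ are independent $\mathcal N(0,\sigma^2S_{l+1})$ vectors.

\textbf{Step 1: The first layer.} This step is that of \cite{ZP}. Given all
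weights except $W_1$, the prior makes $f$ a centered Gaussian process with
covariance $S_1K_0(x,x')$. Conditioned on fitting the labels, $f(x)$ has mean
$Y^\top K_0^{-1}k_0(x)$ and covariance $S_1[K_0(x,x)-k_0^\top K_0^{-1}k_0]$. The
mean does not depend on $S_1$, so (i) holds with $\av{S_1}$ in place of
$D_1\cdots D_L$. The remaining weights are reweighted by the Gaussian density of
the labels,
\begin{equation}\label{eq:lik}
\ell(S_1)=(2\pi)^{-mP/2}(\det K_0)^{-m/2}(\det S_1)^{-P/2}
\exp\big[-\tfrac P2\Tr\cR_0S_1^{-1}\big].
\end{equation}
Put $S_0=\diag(b_1,\dots,b_m)$. Multiplying $\ell$ by the Gaussian densities of
the $B_l$, we see that their Gibbs distribution is proportional to
\begin{equation}\label{eq:law}
e^{-N\Phi/2\sigma^2}\prod_{l=1}^L\frac{dB_l}{(\det S_l)^{N/2}},\qquad
\Phi=\sum_{l=0}^L\Tr S_lS_{l+1}^{-1}-a\log\det S_1 .
\end{equation}
Changing the sign of the $k$-th row of every $B_l$ preserves this measure, so
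each $\av{S_l}$ is diagonal. We define
\[
D_l=\av{S_l}\av{S_{l+1}}^{-1},\qquad\text{so that}\qquad
\av{S_l}=D_l\cdots D_L .
\]
This gives (i), and the task is to prove Eq.~\eqref{eq:bound}.

\textbf{Step 2: Integration by parts.} Let $Q_l=S_lS_{l+1}^{-1}$ for
$1\le l\le L$, and $Q_0=S_0S_1^{-1}+aI$. Fix one layer $1\le l\le L$ and an
$m\times m$ matrix $G$. The flow $B_l\mapsto e^{tG}B_l$ preserves
$dB_l/(\det S_l)^{N/2}$. Along it, with the other $B_j$ held fixed,
\[
\dot S_l=GS_l+S_lG^\top,\qquad \dot\Phi=2\Tr G(Q_l-Q_{l-1}).
\]
The derivative of $Fe^{-N\Phi/2\sigma^2}$ along the flow integrates to zero.
Hence
\begin{equation}\label{eq:ward}
\av{F\,\Tr G(Q_l-Q_{l-1})}=\frac{\sigma^2}{N}\av{\dot F}
\end{equation}
for every polynomial $F$ in the entries of the $S_j^{\pm1}$. All such
polynomials are integrable (Appendix~\ref{app:zero}).

Fix an output $k$, write $u=u_k$ and $b=b_k$, and set
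\[
\mu_l=\av{(S_l)_{kk}}\quad(1\le l\le L+1),\qquad \mu_0=a\mu_1+b .
\]
Taking $F=1$ shows that $\av{Q_l}$ does not depend on $l$. Since $Q_L=S_L$,
\begin{equation}\label{eq:first}
\mu_L=a+b\,\av{(S_1^{-1})_{kk}} .
\end{equation}
Next take $G=e_je_k^\top$ and $F=(S_l)_{jk}$. Then $\Tr GQ=Q_{kj}$ and
$\dot F=(1+\delta_{jk})(S_l)_{kk}$. Summing over $j$ and using
$\av{(Q_{l-1}S_l)_{kk}}=\mu_{l-1}$, we get
\begin{equation}\label{eq:second}
\av{(S_lS_{l+1}^{-1}S_l)_{kk}}=\mu_{l-1}+\epsilon\mu_l\qquad(1\le l\le L).
\end{equation}

\textbf{Step 3: The cycle.} Let $d_l=\mu_l/\mu_{l+1}$ for $0\le l\le L$. Thus
$d_l=(D_l)_{kk}>0$ for $l\ge1$, and
\begin{equation}\label{eq:d0}
d_0=a+\frac{b}{d_1\cdots d_L}.
\end{equation}
Apply Cauchy--Schwarz to the random vectors $S_{l+1}^{1/2}e_k$ and
$S_{l+1}^{-1/2}S_le_k$. By Eq.~\eqref{eq:second},
\[
\mu_l^2\le\mu_{l+1}(\mu_{l-1}+\epsilon\mu_l),\qquad\text{that is,}\qquad
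d_l\le d_{l-1}+\epsilon .
\]
Applied to $S_1^{1/2}e_k$ and $S_1^{-1/2}e_k$, it gives
$\av{(S_1^{-1})_{kk}}\ge1/\mu_1$. By Eq.~\eqref{eq:first} this says that
$d_L=\mu_L\ge d_0$. Together,
\begin{equation}\label{eq:cycle}
d_0\le d_L\le d_{L-1}+\epsilon\le\dots\le d_0+L\epsilon .
\end{equation}
Going around the cycle from any $d_i$ to any $d_j$ shows that
$|d_i-d_j|\le L\epsilon$.

If $d_1,\dots,d_L$ all exceed $u$, then Eq.~\eqref{eq:d0} gives
$d_0<a+b/u^L=u$. If they are all below $u$, it gives $d_0>u$. So $u$ lies
between the smallest and the largest of $d_0,\dots,d_L$, and
$|d_l-u|\le L\epsilon$ for every $l$. This proves Eq.~\eqref{eq:bound}.

\subsection{Free energy and mean squared readouts}\label{sec:readout}

\textbf{Free energy:} Since $Z$ is the prior mean of $\ell(S_1)$, the difference
$-\log Z-H_0$ depends on the data only through the $r_k$. By
Eqs.~\eqref{eq:lik} and \eqref{eq:first}, and the stationarity of $H_0$ in
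$u_k$,
\[
-\frac{\partial\log Z}{\partial\log r_k}
=\frac{Pr_k}{2}\av{(S_1^{-1})_{kk}}=\frac{N}{2\sigma^2}(d_L-a),\qquad
\frac{\partial H_0}{\partial\log r_k}
=\frac{Pr_k}{2u^L}=\frac{N}{2\sigma^2}(u-a).
\]
These differ by at most $L(m+1)/2$. Integrating from $r_1=\dots=r_m=1$
proves (ii).

\textbf{Readouts:} Let $\Pi$ be the orthogonal projector onto the column space
of $X_l$. Its rank is almost surely $p=\min(N,P)$ (Appendix~\ref{app:zero}).
Zero training error means $Y^\top=B_lX_l/\sqrt N$, so
\begin{equation}\label{eq:split}
\sigma^2\alpha\,\cR_l=\frac1NB_l\Pi B_l^\top
=S_l-\frac1NB_l(I-\Pi)B_l^\top .
\end{equation}
The component $W_{l+1}(I-\Pi)$ does not enter the training error. Given the
other layers, it therefore keeps its prior law. The last term of
Eq.~\eqref{eq:split} thus has mean
$\sigma^2(1-p/N)\av{S_{l+1}}=a_+\av{S_{l+1}}$, which proves (iii).

\subsection{Partial integration in wide and narrow architectures}
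\label{sec:partial}

Given $W'$, the layers above $l$ form a DLNN of depth $L-l$ with training inputs
$X_l$, and their conditional law is its Gibbs distribution. The kernel $K_l$ has
rank $p$, and its range contains the columns of $Y$. Because the network is
linear, an orthogonal change of basis in the space $\mathbb R^P$ of examples
preserves the training error. Choose one that turns $P-p$ of the examples into
zero inputs with zero labels, and discard these. The other $p$ examples have an
invertible kernel, so everything proved above applies to them. This proves (iv)
and completes the proof of the theorem. \hfill$\square$

\medskip
In the original normalization, the resulting order parameter $\cU_l$ has the
eigenvectors of $\cR_l$. Their respective eigenvalues $u$ and $r$ satisfy
$u=a_++\sigma^2\alpha r/u^{L-l}$, that is,
\begin{equation}\label{eq:layer}
1-\sigma^{-2}u=\alpha\,(1-u^{-(L-l)}r)\quad(\alpha\le1),\qquad
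u^{L-l+1}=\sigma^2\alpha r\quad(\alpha\ge1).
\end{equation}
These are the layerwise BPKR equations for wide and narrow networks. Adding the
prior energy $\sum_{j\le l}\Tr W_j^\top W_j/2\sigma^2$ to the conditional
version of Eq.~\eqref{eq:H0} gives the effective Hamiltonian of $W'$. The upper
network has load $p/N\le1$, so Eq.~\eqref{eq:R} for its first hidden layer is
the one-step relation
$\av{\cR_{l+1}\mid W'}=\cU_l^{-1}\cR_l+O(1/P)$, uniformly for bounded $\cR_l$.

\section{Extensions}\label{sec:ext}

\subsection{Finite temperature}

Let $T>0$, with no condition on the ranks of $K_0$ and $Y$. Put $U=S_1^{1/L}$
and $\Gamma_U=U^L\otimes K_0+TI$, and let $\hat Y$ stack the columns of $Y$. By
Gaussian conditioning as in Step 1, $f(x)$ given $U$ is Gaussian with mean and
covariance
\begin{equation}\label{eq:predT}
(U^L\otimes k_0^\top)\Gamma_U^{-1}\hat Y,\qquad
U^LK_0(x,x)-(U^L\otimes k_0^\top)\Gamma_U^{-1}(U^L\otimes k_0).
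\end{equation}
The prior density of $B_1$ is itself a zero-temperature partition function at
load one. From this and part (ii) we show in Appendix~\ref{app:T} that the Gibbs
density of $S_1$ is proportional to $e^{-H_T(U)-\Delta(U)}$, where
\begin{equation}\label{eq:HT}
H_T(U)=\frac{LN}2\big(\sigma^{-2}\Tr U-\log\det U\big)
+\frac12\log\det(\Gamma_U/T)+\frac12\hat Y^\top\Gamma_U^{-1}\hat Y
\end{equation}
and $|\Delta(U)|\le c\,(1+\|\log U\|)$, with $c$ depending only on $L,m,\sigma$.
Up to a constant, $H_T$ is the finite temperature Hamiltonian of \cite{LS}. For
one output its stationary points satisfy
\begin{equation}
1-\sigma^{-2}u=\frac1N\Tr\big(u^LK_0\Gamma_u^{-1}\big)
-\frac1NY^\top u^LK_0\Gamma_u^{-2}Y .
\end{equation}

To take the thermodynamic limit we spell out the hypotheses implicit in a
saddle-point evaluation. Suppose that $H_T/N$ and the two expressions in
Eq.~\eqref{eq:predT} converge locally uniformly in $U$, that the limit of
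$H_T/N$ has a unique minimizer $\cU_0$, and that $K_0(x,x)$ and $|\hat Y|^2/N$
stay bounded. Then the mean and covariance of $f(x)$ converge to the limits of
Eq.~\eqref{eq:predT} at $U=\cU_0$ (Appendix~\ref{app:T}). This is the only place
where we use Laplace's method.

\subsection{Representations across layers}

We return to $T=0$ and the assumptions of the theorem. The cycle can also be run
on the inverse matrices. In the thermodynamic limit it gives
$\av{S_l^{-1}}=\cU_0^{-(L+1-l)}+O(1/N)$, and from this we obtain the mean
kernels found in \cite{LS}:
\begin{equation}\label{eq:kernel}
\av{K_l}=\sigma^{2l}\Big(1-\frac mN\Big)^lK_0+\frac1NYM_lY^\top,\qquad
M_l=\sigma^{2l}\,\cU_0^{-L}\sum_{j=0}^{l-1}(\sigma^{-2}\cU_0)^j+O(1/N).
\end{equation}
It also follows that $S_l-\cU_0^{L+1-l}\to0$ and $\cU_l-\cU_0\to0$ in
probability. The order parameters are thus self-averaging, and the suitably
scaled predictor is asymptotically Gaussian. The proofs are in
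Appendix~\ref{app:K}.

\section{Discussion}\label{sec:disc}

\textbf{Summary:} Kernel renormalization in DLNNs follows from the identity
\eqref{eq:ward} and the Cauchy--Schwarz inequality. The equality of the order
parameters in different layers, and the self-consistent equation for their
common value, are both read off the cycle \eqref{eq:cycle}. Concentration is a
consequence of the argument and is not needed to carry it out.

\textbf{Relation to other methods:} The limiting formulas are due to Li and
Sompolinsky \cite{LS}, and Step 1 is due to Zavatone-Veth and Pehlevan
\cite{ZP}. Equation~\eqref{eq:law} is the Wishart mixture of \cite{Bassetti} in
other coordinates. Equation~\eqref{eq:ward} is an identity of Schwinger--Dyson
or Stein type, akin to Haff's identity for Wishart matrices \cite{Haff}. Its
case $F=1$ resembles the balance between adjacent layers known for gradient flow
\cite{Du} and studied for posteriors in \cite{Kobialka}. When $L=m=1$, $\mu_1$
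is proportional to a ratio of modified Bessel functions, and
Eq.~\eqref{eq:cycle} reduces to the known method of bounding such ratios by a
recurrence and a Tur\'an inequality \cite{LN,Segura}. What we add is the
observation that these inequalities close into a cycle at every depth, and do so
separately for each output mode. We are not aware of an earlier bound like
Eq.~\eqref{eq:bound} for deep networks.

\textbf{Scope of the result:} The bound allows the depth and the number of
outputs to grow. If the $u_k/\sigma^2$ stay bounded below, the predictor
covariance has vanishing relative error whenever $L^2m=o(N)$. The bound does not
reach depths proportional to the width, which are studied by other means in
\cite{HZ,BLR}. We have not treated the mean inverse kernels computed in
\cite{LS}, nor the heuristic extension to ReLU networks proposed there.

\appendix

\section{Integrability and the Zero-Temperature Limit}\label{app:zero}

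\textbf{Integrability:} Under the prior, $t_l=\Tr S_lS_{l+1}^{-1}$ is a multiple
of a $\chi^2_{mN}$ variable for $1\le l\le L$, so it has all moments. From
$S_l\preceq t_lS_{l+1}$ we get $\|S_l\|\le t_l\cdots t_L$ and
$\|S_l^{-1}\|\le t_1\cdots t_{l-1}\|S_1^{-1}\|$. Since $\cR_0\succ0$, the
function $\|S_1^{-1}\|^n\ell(S_1)$ is bounded for every $n\ge0$. Hence every
polynomial in the entries of the $S_l^{\pm1}$ is integrable under
Eq.~\eqref{eq:law}. In Step 2, both $\Psi=Fe^{-N\Phi/2\sigma^2}$ and $\dot\Psi$
are therefore integrable against the measure preserved by the flow $\phi_t$.
Fubini's theorem gives
\[
0=\int(\Psi\circ\phi_1-\Psi)=\int_0^1dt\int\dot\Psi\circ\phi_t=\int\dot\Psi .
\]

\textbf{The limit $T\to0$:} At $T>0$ the weights $V=(W_2,\dots,W_{L+1})$ are
reweighted by the density $\ell_T$ of $\mathcal N(0,S_1\otimes K_0+TI)$ at
$\hat Y$, which tends to $\ell$ pointwise. In an eigenbasis of $S_1$, $\ell_T$
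has one factor for each eigenvalue $s$. Since $K_0$ is invertible and $Y$ has
rank $m$, this factor is at most $c_1(s+T)^{-P/2}e^{-c_2/(s+T)}$, with
$c_1,c_2>0$ locally uniform in the data. Thus $\ell_T$ is bounded uniformly in
$S_1$ and $T$. By dominated convergence, $Z$, the law of $V$ and its moments all
converge.

Given $V$, the matrix $W_1$ is Gaussian, and its law converges to the prior
conditioned on fitting the labels. The limit is therefore the distribution used
in Step 1. The first two moments of $f(x)$ also converge, because its
conditional mean is bounded by $|\hat Y|\,|K_0^{-1}k_0(x)|$ and its conditional
covariance by $S_1K_0(x,x)$.

\textbf{Ranks:} At $T=0$ the law of $V$ has a density, so $W_2,\dots,W_L$ are
almost surely invertible. Given $V$, $X_1$ is a nondegenerate Gaussian on the
affine space $B_1X_1=\sqrt N\,Y^\top$. In a suitable basis of $\mathbb R^N$,
this constraint fixes $m$ linearly independent rows of $X_1$ and leaves the
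others free. So $X_1$, and hence every hidden $X_l$, almost surely has the
maximal rank $p$.

\textbf{Conditioning at $T=0$:} Sections~\ref{sec:readout} and
\ref{sec:partial} use two conditional laws that are immediate at $T>0$. Both
pass to the limit. The first says that the Gibbs distribution is invariant under
$W_{l+1}\mapsto W_{l+1}\Pi+\tilde W(I-\Pi)$, where $\tilde W$ is an independent
sample from the prior. This map is continuous where $X_l$ has maximal rank, so
the invariance survives the weak limit. The second is the law of the upper
layers given $W'$, which involves $Y$ only through its projection on the range
of $K_l$. By the dominated convergence above, this law is jointly continuous in
$W'$ and $T\ge0$ on the open set where $X_l$ has maximal rank and
$\cR_l\succ0$. That set has full measure at $T=0$, so the limit of the
conditional laws is the conditional law of the limit.

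\textbf{Linearly dependent targets:} If some $r_k$ vanishes, Eq.~\eqref{eq:sc}
has a positive root only when $\alpha<1$, namely $u_k=\sigma^2(1-\alpha)$.
Suppose that $N\ge P+m$, which eventually holds when the limiting load is below
one. We use the standard fact that the determinant of an $m\times m$ Wishart
matrix with $N$ degrees of freedom and identity scale is distributed as a
product of independent $\chi^2$ variables with $N,\dots,N-m+1$ degrees of
freedom \cite{Muirhead}. Applied to each factor of
$\det S_1=\prod_{l=1}^L\det Q_l$, it shows that $(\det S_1)^{-P/2}$ has a prior
moment of some order greater than one. A multiple of this function dominates
$\ell_T$ for all $T$ and $Y$. Hence the limit $T\to0$ exists as before, and the
$\av{S_l}$ are continuous in $\cR_0\succeq0$. The $N-m\ge P$ free rows still
give $X_1$ full rank. The theorem therefore extends to this case by continuity,
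except that the bound in (ii) becomes empty.

\section{Finite Temperature}\label{app:T}

\textbf{The effective Hamiltonian:} Let $L\ge2$. Given $S_2$, the columns of
$B_1$ are independent $\mathcal N(0,\sigma^2S_2)$ vectors under the prior. The
prior density of $B_1$ is therefore the zero-temperature partition function of a
network of depth $L-1$ with $N$ examples, input kernel $\sigma^2I$ and labels
$B_1^\top$. This network has load one and input readout
$S_1/\sigma^2=U^L/\sigma^2$. Its self-consistent equation is solved by $U$, and
its Hamiltonian \eqref{eq:H0} is $LN\Tr U/2\sigma^2$ plus a constant. By (ii),
the prior density of $B_1$ is proportional to
\[
\exp\Big[-\frac{LN}{2\sigma^2}\Tr U+O(1+\|\log U\|)\Big],
\]
with an implied constant depending only on $L,m,\sigma$. For $L=1$ this holds
with no error. The image of Lebesgue measure under $B_1\mapsto S_1$ is
proportional to $(\det S_1)^{(N-m-1)/2}dS_1$ \cite{Muirhead}. Multiplying by
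$\ell_T$ gives Eq.~\eqref{eq:HT} and the bound on $\Delta$.

\textbf{The thermodynamic limit:} Let $h=\lim H_T/N$. The last two terms of
Eq.~\eqref{eq:HT} are nonnegative. The first is at least
$N[c_3(\|U\|+\|\log U\|)-c_4]$ with $c_3>0$, so for large $N$ it dominates
$\Delta$. The complement of a sufficiently large compact set therefore has
unnormalized weight at most $e^{-N(h(\cU_0)+1)}$, even after a factor $\|U\|^L$
is inserted. On the compact set, $\Delta$ is bounded and $H_T/N\to h$ uniformly.
Comparison with a small ball around $\cU_0$ now shows that, outside any
neighborhood of $\cU_0$, the contribution to $\av{1+\|U\|^L}$ is exponentially
small in $N$.

In Eq.~\eqref{eq:predT}, the covariance has norm at most $\|U\|^LK_0(x,x)$ and
the mean has squared norm at most $\|U\|^LK_0(x,x)|\hat Y|^2/T$. Both bounds are
$O(N\|U\|^L)$. Only arbitrarily small neighborhoods of $\cU_0$ thus contribute
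to the first two moments of $f(x)$, which proves their convergence.

\section{Inverse Moments and Mean Layer Kernels}\label{app:K}

\textbf{The inverse cycle:} The matrices $\av{S_l^{-1}}$ are diagonal by the
sign symmetry of Step 1. Fix $k$ and let $\nu_l=\av{(S_l^{-1})_{kk}}$, so that
$\nu_0=1/b$ and $\nu_{L+1}=1$. In Eq.~\eqref{eq:ward} take $G=e_ke_j^\top$ and
$F=(S_l^{-1})_{kj}$, for which $\dot F=-(1+\delta_{jk})(S_l^{-1})_{kk}$. Summing
over $j$ and applying Cauchy--Schwarz,
\[
\nu_{l+1}+\epsilon\nu_l
=\av{(S_l^{-1}S_{l-1}S_l^{-1})_{kk}}+a\delta_{l1}\nu_1
\ge\frac{\nu_l^2}{\nu_{l-1}}+a\delta_{l1}\nu_1 .
\]
Put $\tau_l=\nu_{l+1}/\nu_l$ for $1\le l\le L$, and
$\tau_0=a+b\nu_1=a+b/(\tau_1\cdots\tau_L)$. The last inequality reads
$\tau_{l-1}\le\tau_l+\epsilon$. The cycle closes because
$\tau_L=1/\nu_L\le\mu_L=\tau_0$ by Eq.~\eqref{eq:first}. As in Step 3,
$|\tau_l-u|\le L\epsilon$. Hence
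$\nu_l=(\tau_l\cdots\tau_L)^{-1}=u^{-(L+1-l)}+O(1/N)$.

\textbf{Mean kernels:} Let $\Pi'=B_l^\top S_l^{-1}B_l/N$ be the projector onto
the row space of $B_l$. Zero training error gives
$X_l^\top\Pi'X_l=YS_l^{-1}Y^\top$. The component $(I-\Pi')W_l$ does not enter
the training error, so it keeps its prior law, as in
Section~\ref{sec:readout}. Thus
$\av{X_l^\top(I-\Pi')X_l}=(N-m)\av{K_{l-1}}$, and
\[
\av{K_l}=\sigma^2\Big(1-\frac mN\Big)\av{K_{l-1}}
+\frac{\sigma^2}{N}Y\av{S_l^{-1}}Y^\top .
\]
Iterating this identity gives Eq.~\eqref{eq:kernel}.

\textbf{Self-averaging:} Let $\lambda_1,\dots,\lambda_m>0$ be the eigenvalues of
$\cU_0^{-(L+1-l)}S_l$. The two cycles give
$\av{\sum_j(\lambda_j+\lambda_j^{-1}-2)}=O(1/N)$. Each summand is nonnegative
and is small only near $\lambda_j=1$, so $S_l-\cU_0^{L+1-l}\to0$ in probability.

Given $S_{l+1}$, the matrix $B_l(I-\Pi)B_l^\top$ in Eq.~\eqref{eq:split} is a
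sum of $N-p$ independent Gaussian outer products, each of mean
$\sigma^2S_{l+1}$. By the law of large numbers,
$\sigma^2\alpha\cR_l-\cU_0^{L-l}(\cU_0-a_+I)\to0$ in probability.
Equation~\eqref{eq:layer} says that
$\sigma^2\alpha\cR_l=\cU_l^{L-l}(\cU_l-a_+I)$. The map
$u\mapsto u^{L-l}(u-a_+)$ on $[a_+,\infty)$ has a continuous inverse, so
$\cU_l-\cU_0\to0$ in probability.

\end{document}
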